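# Variable Importance using Decision Stumps: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking features by the impurity that remains after one median split is among the simplest tree-based methods of variable selection. Kazemitabar, Amini, Bloniarz and Talwalkar proved that this method, DSTUMP, recovers the support of a high-dimensional sparse additive model. Their proof, and the later analysis built on it, go through the joint distribution of the sample in a child node. We give a proof that never uses this distribution. The child node lies between two nodes with nonrandom thresholds, and the within-node sum of squares can only grow with the node. The scalar Bernstein inequality, applied to the unsorted sample, is then enough. One short lemma yields all three of their theorems.

## 1 Introduction

A regression tree chooses its splits so as to reduce the variance of the response, and these reductions are widely used to rank features [2]. Kazemitabar et al. [4] gave finite-sample guarantees for a basic version of this practice. Their algorithm, DSTUMP, splits the sample at the median of each feature and scores the feature by the variance of the response in the left child. Their main theorem says that, in a sparse additive model, the active features receive the lowest scores once a variance gap exceeds a multiple of $\sqrt{\log p/n}$.

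The obstacle is that the median depends on the data, so the observations in the left child are dependent. The solution in [4] is to compute their joint law, write it as a mixture of product laws, and work conditionally on the mixing variable.

We avoid the dependence instead. With high probability, the left child for feature $k$ satisfies

$$\{i: x_{ik}\le \tfrac12-\varepsilon\}\ \subseteq\ \text{left child}\ \subseteq\ \{i: x_{ik}\le \tfrac12+\varepsilon\}.$$

The variance is not monotone under inclusion, but the unnormalized sum of squares is. Since every left child has exactly $n/2$ points, the two quantities rank the features identically. For each of the two enclosing sets, the sum of squares is an explicit function of three i.i.d. averages.

This gives the main theorem of [4] at full strength, together with its two linear theorems. Active and inactive features are handled by the same estimate. The argument also removes a term from the failure probability and a factor from the linear gap conditions.

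## 2 Related Work

The proof in [4] has five stages:

1. Reshuffle the left child and compute its joint density by induction.
2. Identify that density as a Beta mixture of uniform product laws.
3. Truncate the mixing variable and bound the total variation error.
4. Apply the Hanson–Wright inequality conditionally on the mixing variable.
5. Remove the conditioning and undo the truncation by a coupling.

None of these stages appears below. The first two can be shortened using the classical conditional law of a sample given one of its order statistics [3]. That route still needs the conditional law, a tail bound for the random threshold, and conditional concentration that is uniform over the likely thresholds.

The closest later work, and the simplest earlier analysis we know of, is that of Banihashem, Hajiaghayi and Springer [1]. They score a feature using both children and assume monotone components. For that score they obtain the optimal sample size $s\log p$ in the linear model, compared with $s^2\log p$ in [4]. Their proof retains the reshuffling and the mixture lemma of [4], followed by a Beta tail bound and conditional concentration. Klusowski and Tian [5] study stumps with optimized split points by a more involved argument. Both papers concern scores different from the left-child score, so their theorems neither contain nor follow from the ones proved here.

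The ingredients of our proof are old. Locating a sample quantile by counting observations below two fixed thresholds is standard [6, Section 2.3]. Wager and Walther [8] enclose data-dependent tree cells between nonrandom inner and outer rectangles in order to control leaf means uniformly. Uniform bounds for impurity decrease appear in [9]. We use none of these uniform results. Our contribution is the observation that monotonicity of the sum of squares makes two thresholds sufficient, with no separate estimate for the observations between them.

## 3 Selection consistency

Throughout, $n=2m$ with $m\ge2$, and $S\subset[p]=\{1,\dots,p\}$ has size $s$ with $1\le s<p$. The letter $U$ denotes a uniform variable on $[0,1]$, and $C,C_0,C_1$ are positive absolute constants. As in [4], the sub-Gaussian norm is $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|X|^q)^{1/q}$.

**The DSTUMP algorithm.** The data are rows $(x_{i1},\dots,x_{ip},y_i)$ for $i\in[n]$. For $A\subseteq[n]$, define the within-node sum of squares

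$$Q(A):=\min_{a\in\mathbb R}\ \sum_{i\in A}(y_i-a)^2 .$$

Let $L_k$ index the $m$ smallest entries of column $k$. The impurity of feature $k$ is the sample variance

$$\binom m2^{-1}\sum_{i<j,\ i,j\in L_k}\tfrac12(y_i-y_j)^2=\frac{Q(L_k)}{m-1}.$$

DSTUMP returns the $s$ features of least impurity, that is, those with the smallest $Q(L_k)$.

**The models.** The rows are independent copies of $(Z_1,\dots,Z_p,Y)$, where

$$Y=\sum_{k=1}^p f_k(Z_k)+W. \tag{1}$$

Here $Z_1,\dots,Z_p,W$ are independent, each $Z_k$ is uniform on $[0,1]$, and $Y$ is not constant. We assume $\|W\|_{\psi_2}\le\sigma$. Allowing an absolute multiple of $\sigma$, as [4] does, affects only the constants.

We number the theorems as in [4] and compare them with the original statements in Section 3.2.

### 3.1 Linear Setting

Let $f_k(x)=\beta_kx$ for all $k$, and write $|\beta_S|_{\min}=\min_{k\in S}|\beta_k|$.

**Uncorrelated design.** The basic case is exact sparsity.

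**Theorem 1.** *Suppose that $\beta$ has support $S$, that $\log p/n\le C_1$, and that*

$$|\beta_S|_{\min}^2\ \ge\ C\,(\|\beta\|_2^2+\sigma^2)\sqrt{\frac{\log p}{n}}.$$

*Then DSTUMP returns $S$ with probability at least $1-1/p$.*

**Correlated design.** For a design $X=\widetilde XM$, where $\widetilde X$ has independent uniform entries, [4] runs the algorithm on $\widetilde X$. The coefficient vector then becomes $M\beta$, which need not be sparse. This calls for the following extension.

**Theorem 2.** *Let $\beta\in\mathbb R^p$ be arbitrary. Suppose that $\log p/n\le C_1$ and*

$$|\beta_S|_{\min}^2-\|\beta_{S^c}\|_\infty^2\ \ge\ C\,(\|\beta\|_2^2+\sigma^2)\sqrt{\frac{\log p}{n}}. \tag{2}$$

*Then DSTUMP returns $S$ with probability at least $1-1/p$.*

### 3.2 General Additive Model Setting

Now let $f_k=0$ for $k\notin S$, and fix $\delta\in(0,3/8]$. The conditions of [4] on the active components are:

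- **(F1)** $\|f_k(tU)\|_{\psi_2}^2\le\sigma_{f,k}^2$ for $0\le t\le1$.
- **(F2)** $\operatorname{var}f_k(tU)\le\operatorname{var}f_k((1-\delta)U)$ for $0\le t\le1-\delta$.

Put $\sigma_{f,*}^2=\sum_{k\in S}\sigma_{f,k}^2$ and $g_{f,k}(\delta)=\operatorname{var}f_k(U)-\operatorname{var}f_k((1-\delta)U)$. The main theorem is the following.

**Theorem 3.** *Suppose that (F1) and (F2) hold, that $\log p/n\le C_1$, and that*

$$\min_{k\in S}g_{f,k}(\delta)\ \ge\ C\,(\sigma_{f,*}^2+\sigma^2)\sqrt{\frac{\log p}{n}}. \tag{3}$$

*Then DSTUMP returns $S$ with probability at least $1-1/p$.*

**Comparison with the original statements.** The theorems of [4] take $\delta<1/8$ and are written with $\check p=p-s$ in place of $p$. Their failure probability is $\check p^{-c}+2e^{-\alpha n/2}$, where $\alpha=\log\frac1{8\delta}$ and $c>0$ is an absolute constant. The replacement of $p$ by $\check p$ is made there under the assumption $s\le p/2$, stated after Lemma 3 of their supplement. Our appendix shows that the statements with $\check p$ are false without some such restriction.

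Assume, then, that $s\le p/2$. If $\check p=1$, the original bound is vacuous. Otherwise $p\le2\check p\le\check p^2$, so $\log p\le2\log\check p$. The original hypotheses, with constants $C_1/2$ and $\sqrt2\,C$, therefore imply ours. Since $1/p\le1/\check p$, the original conclusions follow with $c=1$ and without the term $2e^{-\alpha n/2}$.

In the two linear theorems, [4] also multiplies $|\beta_S|_{\min}^2$ by $\xi=1-(1-\delta)^2<15/64$. Our gap conditions omit this factor and so are weaker assumptions.

### 3.3 Proof of Theorems 1–3

We use two textbook facts. The first is the bound on sub-Gaussian sums, which [4] and [1] also use; see [7, Propositions 2.5.2 and 2.6.1, Lemma 2.6.8].

**(SG)** *There is an absolute constant $C_0\ge1$ such that, if $X=\sum_jX_j$ is a finite sum of independent variables and $K>0$ satisfies $K^2\ge C_0\sum_j\|X_j\|_{\psi_2}^2$, then $\mathbb E\,e^{(X-\mathbb EX)^2/K^2}\le2$.*

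The second is the scalar Bernstein inequality.

**(B)** *If $\bar X$ is the average of $n$ independent copies of $X$ and $\mathbb E\,e^{|X|/B}\le2$, then $\mathbb P(|\bar X-\mathbb EX|>\varepsilon)\le2e^{-n\varepsilon^2/(4B^2)}$ for $0<\varepsilon\le2B$.*

To verify (B) with these constants, scale so that $B=1$. For $|\lambda|\le1$, the power series gives $e^{\lambda x}\le1+\lambda x+\lambda^2(e^{|x|}-1)$. Hence $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2}$, and Chernoff's bound with $\lambda=\pm\varepsilon/2$ gives the claim.

**Concentration of the impurity.** Define $V_k(t):=\operatorname{var}(Y\mid Z_k\le t)$.

**Lemma 1.** *Suppose that $\mathbb E\,e^{(Y-\mathbb EY)^2/K^2}\le2$ and $0<\varepsilon\le1/8$. For each $k$, with probability at least $1-12e^{-n\varepsilon^2/600}$,*

$$V_k(\tfrac12-\varepsilon)-9K^2\varepsilon\ \le\ \frac{Q(L_k)}m\ \le\ V_k(\tfrac12+\varepsilon)+9K^2\varepsilon. \tag{4}$$

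*Proof.* Shift and scale $Y$ so that $\mathbb EY=0$ and $K=1$. Then $\mathbb EY^2\le\mathbb Ee^{Y^2}-1\le1$. For each of the two values $t=\frac12\pm\varepsilon$, let $A_t=\{i:x_{ik}\le t\}$ and $\mu=\mathbb E[Y\mid Z_k\le t]$. We have

$$V_k(t)+\mu^2=\mathbb E[Y^2\mid Z_k\le t]\le1/t\le3. \tag{5}$$

Put $b_i=\mathbf 1\{x_{ik}\le t\}$ and $r_i=(y_i-\mu)b_i$ for $i\in[n]$. Each of the sequences $(b_i)$, $(r_i)$, $(r_i^2)$ is i.i.d., and their means are $t$, $0$ and $tV_k(t)$. By (5), their $i$th terms are at most $2y_i^2+6$ in absolute value. Jensen's inequality gives $\mathbb Ee^{(2Y^2+6)/12}\le2^{1/6}e^{1/2}<2$, so (B) applies with $B=12$. Thus, with the stated probability, the averages over $[n]$ satisfy

$$|\bar b-t|\le\varepsilon,\qquad|\bar r|\le\varepsilon,\qquad\big|\overline{r^2}-tV_k(t)\big|\le\varepsilon \tag{6}$$

for both values of $t$. The rest of the proof is deterministic.

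The first bound in (6) gives $|A_{1/2-\varepsilon}|\le m\le|A_{1/2+\varepsilon}|$. These two sets and $L_k$ are initial segments of the same ordering, so $A_{1/2-\varepsilon}\subseteq L_k\subseteq A_{1/2+\varepsilon}$. Enlarging a set only adds nonnegative terms to the sum defining $Q$. Hence

$$Q(A_{1/2-\varepsilon})\le Q(L_k)\le Q(A_{1/2+\varepsilon}). \tag{7}$$

The usual formula for a sum of squares reads $Q(A_t)/n=\overline{r^2}-\bar r^{\,2}/\bar b$, and $\bar b\ge\frac12-2\varepsilon\ge\frac14$. Using $n=2m$, (6) and (5), we get

$$\Big|\frac{Q(A_t)}m-V_k(t)\Big|\ \le\ 2\varepsilon+8\varepsilon^2+|2t-1|\,V_k(t)\ \le\ 2\varepsilon+\varepsilon+6\varepsilon=9\varepsilon .$$

Together with (7), this proves (4). $\square$

**Separating the features.** Take $\varepsilon=60\sqrt{\log p/n}$ and $C_1=480^{-2}$, so that $\varepsilon\le1/8$. Let $K$ be as in Lemma 1. By a union bound, (4) holds for all $k$ except with probability $12p^{-5}\le1/p$. On that event, DSTUMP returns $S$ provided that

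$$\min_{l\notin S}V_l(\tfrac12-\varepsilon)-\max_{k\in S}V_k(\tfrac12+\varepsilon)\ >\ 18K^2\varepsilon. \tag{8}$$

It remains to check (8). Given $Z_k\le t$, the terms of (1) remain independent and $Z_k$ has the law of $tU$. Therefore

$$V_k(t)=\operatorname{var}Y-\operatorname{var}f_k(U)+\operatorname{var}f_k(tU). \tag{9}$$

*Proof of Theorem 3.* By (SG) and (F1), we may take $K^2=C_0(\sigma_{f,*}^2+\sigma^2)$. For $l\notin S$, (9) gives $V_l\equiv\operatorname{var}Y$. For $k\in S$, since $\frac12+\varepsilon\le\frac58\le1-\delta$, (9) and (F2) give

$$V_k(\tfrac12+\varepsilon)\le\operatorname{var}Y-g_{f,k}(\delta).$$

So (3) implies (8) for any $C>1080\,C_0$. $\square$

*Proof of Theorems 1 and 2.* Since $\|U\|_{\psi_2}\le1$, we may take $K^2=C_0(\|\beta\|_2^2+\sigma^2)$. By (9), $V_k(t)=\operatorname{var}Y-(1-t^2)\beta_k^2/12$. At $t=\frac12\pm\varepsilon$ we have $|t^2-\frac14|\le2\varepsilon$, so $V_k(t)$ is within $K^2\varepsilon$ of $\operatorname{var}Y-\beta_k^2/16$. The left side of (8) is thus at least

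$$\tfrac1{16}\big(|\beta_S|_{\min}^2-\|\beta_{S^c}\|_\infty^2\big)-2K^2\varepsilon .$$

So (2) implies (8) for any $C>19200\,C_0$. This proves Theorem 2, and Theorem 1 is the case $\beta_{S^c}=0$. $\square$

## 4 Discussion

The guarantee for DSTUMP rests on six i.i.d. averages per feature and the inequality (7). The proof uses (F1) only at $t=1$ and (F2) only at $t=\frac12+\varepsilon$. We have not optimized the constants, and the rate is that of [4].

Lemma 1 uses neither additivity nor independence between features. Condition (8) therefore guarantees recovery for any i.i.d. sample with uniform feature marginals and a sub-Gaussian response. For models with interactions or dependent features, only the population variances $V_k$ remain to be compared.

## Appendix: The statements with $\check p$ need a restriction on $s$

This appendix is not used in the proofs above. It shows that the assumption $s\le p/2$ in the supplement of [4] cannot simply be dropped.

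**Proposition 1.** *Fix an integer $a\ge1$. Let $p=s+2$, $m=as^2$, $S=[s]$ and $Y=Z_1+\dots+Z_s$. The probability that DSTUMP returns $S$ tends to $0$ as $s\to\infty$.*

Here $\check p=2$ and $\|\beta\|_2^2\sqrt{\log\check p/n}=\sqrt{\log2/(2a)}$. For fixed $\delta$ and large enough $a$, the hypotheses written with $\check p$ hold for all large $s$. Without a restriction on $s$, they would promise a limiting success probability of at least $1-2^{-c}>0$.

*Proof.* Fix $J$, take $s>J$, and let $T=\{1,\dots,J,p\}$. Up to an additive constant, $y_i=h_i+\tau u_i$. Here $h_i=x_{i1}+\dots+x_{iJ}$, $\tau^2=(s-J)/12$, and $u_i$ is the standardized sum of the other active entries of row $i$. The $u_i$ are i.i.d. and independent of the columns in $T$. For $k\in T$, with bars now denoting averages over $L_k$,

$$\frac{Q(L_k)}m-\tau^2=\frac1m\sum_{i\in L_k}(h_i-\bar h)^2+\frac{2\tau}m\sum_{i\in L_k}(h_i-\bar h)u_i-\tau^2\bar u^2+\frac{\tau^2}m\sum_{i\in L_k}(u_i^2-1).$$

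By Lemma 1 applied to the response $h$, the first term converges in probability to $J/12-1/16$ for $k\le J$, and to $J/12$ for $k=p$. The second term has second moment at most $4J^2\tau^2/m\to0$. The third has mean absolute value $\tau^2/m\to0$.

For the last term, $\tau^2/\sqrt m\to1/(12\sqrt a)$. By (SG), each moment of $u_1$ is bounded uniformly in $s$. Since $u_1$ is asymptotically standard normal, $\operatorname{var}(u_1^2)\to2$. For distinct $k,l\in T$, the sets $L_k$ and $L_l$ are independent uniform $m$-subsets of $[2m]$, so $|L_k\cap L_l|/m\to1/2$ in probability. Lyapunov's central limit theorem, applied conditionally on the columns in $T$, now gives

$$\Big(m^{-1/2}\sum_{i\in L_k}(u_i^2-1)\Big)_{k\in T}\ \Longrightarrow\ (G+G_k)_{k\in T},$$

where $G$ and the $G_k$ are independent standard normal variables.

Success requires $Q(L_k)\le Q(L_p)$ for every $k\le J$. Hence

$$\limsup_{s\to\infty}\ \mathbb P(\text{DSTUMP returns }S)\ \le\ \mathbb P\Big(\max_{k\le J}G_k\le G_p+\tfrac34\sqrt a\Big).$$

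The right side tends to $0$ as $J\to\infty$. $\square$
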